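# On the Price of Computing Good Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning from good examples, a teacher must compute the examples from a grammar for the target language. This paper asks what that requirement costs, compared with a teacher who need not be computable.

For class comprising finite identification it costs no learning power, with text examples or with informant examples. It does cost examples, and we determine how many. If an arbitrary teacher can teach a class of finite languages with $d$ text examples per language, then a recursive teacher can teach each language of size $n$ with $O(d^2\log n)$ examples. This bound is optimal in both parameters simultaneously. For $d=1$ the worst case is $(1+o(1))\log_2 n$.

For limit identification from text examples, learning power is lost: there is a class that an arbitrary teacher teaches with one example per language and that no recursive teacher teaches at all.

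The results also settle the three problems left open by Jain, Lange and Nessel. In particular, finite identification from good informant examples coincides with behaviourally correct identification from informant.

*Keywords:* Inductive Inference, Good Examples, Non-Clashing Teaching.

## 1 Introduction

In Gold's model [9], a learner receives an infinite presentation of a language. In learning from *good examples*, introduced by Freivalds, Kinber and Wiehagen [8], a teacher selects finitely many examples, and the learner has to succeed on every correct finite sample that includes them. Lange, Nessel and Wiehagen [12] studied this model for recursive languages. Jain, Lange and Nessel [10] studied it for indexable classes of recursively enumerable (r.e.) languages.

The teacher in [10] is a recursive function that maps grammars to good examples. The authors stress this point, since the related models of Shinohara and Miyano [16], Motoki [13], and Baliga, Case and Jain [1] only require suitable examples to exist. They do not ask what difference it makes, and the question does not seem to have been taken up since. So let the learner and the hypothesis space remain computable, and allow the teacher to be an arbitrary function. Can such a teacher teach more classes? Can it use fewer examples?

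We obtain the following answers for class comprising hypothesis spaces.

(i) For finite identification, recursive teachers can teach the same classes as arbitrary ones (Theorems 1 and 5).

(ii) For limit identification from text examples they cannot, even if they may compute their examples in the limit (Theorem 2).

(iii) For finite identification of classes of finite languages, making the teacher recursive turns $d$ text examples into $\Theta(d^2\log n)$ in the worst case, where $n$ is the size of the target. The constants are absolute (Theorems 3 and 4).

The proofs of (i) and (ii) also decide the three questions at the end of [10]. We show that $\mathit{TxtBc}\not\subseteq\mathit{CTxtGEx}$, that $\mathit{CInfGFin}=\mathit{InfBc}$, and hence that $\mathit{InfBc}\subseteq\mathit{CInfGEx}$. The equality is the counterpart for languages of a theorem of [8] on recursive functions.

Several earlier ideas enter the proofs. Theorem 1 is close to the normal forms of Doskoč and Kötzing [4,5,6] for set-driven behaviourally correct learners, and is included as the starting point. The combinatorial condition behind (iii) is the non-clashing condition of Kirkpatrick, Simon and Zilles [11].

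Each factor in (iii) has a combinatorial precedent. Simon [17] used random tournaments, in the manner of Erdős [7], to obtain a logarithmic gap between two teaching dimensions. A non-clashing family can also be read as an unambiguous DNF, and the factor $d^2$ then corresponds to the gap between width and 0-certificate complexity. Balodis et al. [2] proved a nearly quadratic gap, and Pabbaraju [14] a quadratic one. From the latter construction we borrow the use of buckets, some of which any small set must meet sparsely. Our construction has to achieve the product of the two factors, and it has to withstand a teacher who chooses the hypothesis space and the learner.

Computability questions about teaching were also studied by Beros, Gao and Zilles [3], who classified the arithmetical complexity of decision problems concerning teaching dimensions.

## 2 Preliminaries

We follow [15] for recursion theory and [10] for learning theory. $N$ is the set of natural numbers, and $|S|$ is the cardinality of $S$. Proper inclusion is written $\subset$, and incomparability is written $\#$. The base of $\log$ is 2. Finite sets are given by canonical indices.

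A *hypothesis space* is a computable programming system $\psi$. The language with $\psi$-grammar $i$ is $W^\psi_i$, and $W^\psi_{i,t}$ is the part of it below $t$ enumerated within $t$ steps. We put $\mathcal L_\psi=\{W_i^\psi\mid i\in N\}$, and call classes of this form *indexable*. The superscript is omitted for a fixed acceptable system $\varphi$. We let $\beta_0,\beta_1,\ldots$ be an effective list of all hypothesis spaces. $K$ is the halting set.

A *text* for $L$ lists exactly the elements of $L$, possibly with pauses. An *informant* for $L$ lists all numbers, each labelled according to its membership in $L$. The first $n$ entries of a text $T$ form $T[n]$, and $\mathrm{content}(\sigma)$ is the set of examples occurring in $\sigma$. A *learner* is a partial recursive map from finite sequences of examples to grammars. For a finite set $S$, we write $M(S)$ for the output of $M$ on the increasing listing of $S$.

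An indexable class belongs to $\mathit{TxtBc}$ if some learner, on every text for every language $L$ in the class, outputs a grammar for $L$ on almost all initial segments. $\mathit{InfBc}$ is defined likewise with informants.

## 3 Good examples from recursive and from arbitrary teachers

**Definition 1.** A *teacher* is any total function $G$ from $N$ to finite sets. A triple $(\psi,G,M)$ *finitely identifies $\mathcal L$ from good text examples* iff $\mathcal L\subseteq\mathcal L_\psi$ and, for every $i$ with $W_i^\psi\in\mathcal L$,

(a) $G(i)\subseteq W_i^\psi$, and

(b) $M(\sigma)$ is a $\psi$-grammar for $W_i^\psi$ whenever $G(i)\subseteq\mathrm{content}(\sigma)\subseteq W_i^\psi$.

For *limit* identification, $M$ has a second argument, and (b) refers to $\lim_t M(\sigma,t)$. For *informant* examples, $G(i)$ and $\sigma$ consist of labelled numbers, and inclusion in $W_i^\psi$ is replaced by correctness of the labels.

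The indexable classes identifiable in these four senses with a recursive teacher form the types $\mathit{CTxtGFin}$, $\mathit{CTxtGEx}$, $\mathit{CInfGFin}$ and $\mathit{CInfGEx}$ of [10]. The prefix $P$ in place of $C$ requires $\mathcal L_\psi=\mathcal L$. We add the superscript $\mathrm{arb}$ when the teacher may be arbitrary. To specify an arbitrary teacher, it suffices to name good examples for each language in $\mathcal L$.

We will use one consequence of the text version repeatedly. If $F\in\mathcal L$ is finite, then the learner's answer on $F$ is a grammar for $F$, because $F$ contains its own good examples.

**Definition 2** (cf. [11]). A family of pairs $(D_a,L_a)$ with $D_a\subseteq L_a$ is *non-clashing* iff $D_a\cup D_b\not\subseteq L_a\cap L_b$ whenever $a\ne b$. We call $D_a$ the *root* of $L_a$.

In a non-clashing family, a set $S$ satisfies $D_a\subseteq S\subseteq L_a$ for at most one $a$.

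## 4 Results on the power of good text examples

Given $(\psi,G,M)$ and a finite set $S$, let $V_S=S\cup W^\psi_{M(S)}$, with $V_S=S$ if $M(S)$ is undefined. Let $S\subseteq V_{S,0}\subseteq V_{S,1}\subseteq\cdots$ be uniformly computable finite sets with union $V_S$.

**Theorem 1.** $\mathit{CTxtGFin}^{\rm arb}=\mathit{CTxtGFin}$.

*Proof.* Suppose $(\psi,G,M)$ finitely identifies $\mathcal L$. For each finite $D$, define an r.e. set $B_D$ as the union of those of the following sets $S_k$ that become defined. Let $S_0=D$.

> *Stage $k$.* Let $F=\bigcup\{V_{S,k}\mid D\subseteq S\subseteq S_k\}$. Wait until $F\subset V_S$ has been verified for all $S$ with $D\subseteq S\subseteq F$. Then let $S_{k+1}=F$ and go to stage $k+1$.

Two properties follow.

(A) If every stage ends, then $B_D$ is infinite, and $V_S=B_D$ for all finite $S$ with $D\subseteq S\subseteq B_D$. Indeed, $V_{S,k}\subseteq S_{k+1}\subset V_S$ for all large $k$.

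(B) If $L\supseteq D$ is infinite and $V_S=L$ for all finite $S$ with $D\subseteq S\subseteq L$, then $B_D=L$. Indeed, by induction every $F$ is a finite subset of $L$. So every stage ends, and (A) applies.

Take the sets $B_D$ as the hypothesis space. It contains the infinite members of $\mathcal L$ by (B). A finite $L\in\mathcal L$ has $V_L=L$, so $B_L=L$. On the grammar for $B_D$, the new teacher gives $D$. On input with content $S$, the new learner outputs the grammar for $B_S$.

Suppose $B_D\in\mathcal L$ and $D\subseteq S\subseteq B_D$. If every stage for $D$ ends, then (A) and (B) give $B_S=B_D$. If stage $k$ does not end, then $B_D=S_k$ is a finite member of $\mathcal L$, so $V_{S_k}=S_k$. This forces $k=0$, and hence $S=D$. $\square$

For limit identification the situation is different.

**Theorem 2.** *There is an indexable class $\mathcal L$ such that*

(a) *$\mathcal L\in\mathit{CTxtGEx}^{\rm arb}$, with one good example per language;*

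(b) *$\mathcal L\in\mathit{TxtBc}$;*

(c) *$\mathcal L\notin\mathit{CTxtGEx}$, even if limiting recursive teachers are admitted.*

*Proof.* Let $g_0,g_1,\ldots$ list the partial recursive maps from $N^2$ to finite sets. Fix $c=\langle u,v\rangle$, and let $C_c=\{\langle c,x\rangle\mid x\in N\}$. For $a=\langle j,t\rangle$ with $g_v(j,t)$ defined, put
$$P_a=g_v(j,t)\cup\{\langle c,x\rangle\mid x\le a\},\qquad Q_a=W_j^{\beta_u}.$$
Call $a$ a *candidate* if $P_a\subset Q_a$. Call it *refuted* if $Q_a\not\subseteq C_c$, or if $g_v(j,t')$ is defined and differs from $g_v(j,t)$ for some $t'>t$. Both properties are r.e., uniformly in $c$.

Enumerate the candidates without repetition. A candidate is *reached* if all earlier ones are refuted. The first unrefuted candidate, if there is one, is the *winner* for $c$. Let $\mathcal L$ contain, for every $c$, the language $C_c$ and, if $c$ has a winner $a$, the languages $P_a$ and $Q_a$.

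For each reached $a$, form two grammars that enumerate $P_a\cap C_c$ and $Q_a\cap C_c$, respectively, and that enumerate all of $C_c$ if $a$ is ever refuted. Together with grammars for the sets $C_c$, they form an r.e. set of grammars for exactly $\mathcal L$. Thus $\mathcal L$ is indexable.

We begin with (a). With oracle $K$ one can decide whether a given $a$ is the winner for $c$. On a nonempty $S\subseteq C_c$ with largest second component $m$, the learner tests whether some $a\le m$ is the winner. If not, it outputs a grammar for $C_c$. Otherwise it outputs a grammar for the smallest of the sets $P_a\subset Q_a\subseteq C_c$ that contains $S$. This procedure is recursive in $K$, hence limiting recursive.

If there is no winner, any element of $C_c$ serves as its good example. If $a$ is the winner, take $\langle c,a\rangle$ for $P_a$ and an element of $Q_a\setminus P_a$ for $Q_a$. If $C_c\ne Q_a$, take an element of $C_c\setminus Q_a$ for $C_c$. All these elements have second component at least $a$, so the learner succeeds.

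For (b) we use the standard matching technique. The learner reads $c$ from the first datum. On $T[n]$ it considers the grammar for $C_c$ and the two grammars of the last candidate, if any, seen to be reached within $n$ steps. The score of a grammar $e$ is the largest $m\le n$ such that
$$\mathrm{content}(T[m])\subseteq W_{e,n}\quad\text{and}\quad W_{e,m}\subseteq\mathrm{content}(T[n]).$$
The learner outputs a grammar of highest score. If there is no winner, all grammars considered are for $C_c$. Otherwise the list stabilizes and includes a correct grammar. Scores of correct grammars tend to infinity, while those of incorrect grammars are bounded.

For (c), suppose $(\beta_u,G,M)$ identifies $\mathcal L$ in the limit, where $g_v$ is total and $G(j)=\lim_t g_v(j,t)$. Let $c=\langle u,v\rangle$. A $\beta_u$-grammar for $C_c$, paired with a sufficiently large $t$, is an unrefuted candidate. Hence $c$ has a winner $a=\langle j,t\rangle$. Then $G(j)\subseteq P_a\subset W_j^{\beta_u}$, and both languages belong to $\mathcal L$. On input $P_a$, the learner must converge to a grammar for each of them, a contradiction. $\square$

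By [10, Theorem 4(b)], $\mathit{CTxtGEx}\not\subseteq\mathit{TxtBc}$. We obtain the following.

**Corollary 1.** $\mathit{CTxtGEx}\subset\mathit{CTxtGEx}^{\rm arb}$ *and* $\mathit{CTxtGEx}\mathrel{\#}\mathit{TxtBc}$.

## 5 Results on the number of good text examples

The teacher of Theorem 1 presents a finite language in its entirety. The next theorem shows that far fewer examples suffice.

**Theorem 3.** *Let $d\ge1$. Suppose a class $\mathcal L$ of finite languages is finitely identified with an arbitrary teacher that gives at most $d$ good text examples per language. Then $\mathcal L$ is finitely identified with a recursive teacher that gives at most*
$$d\lceil d\log(n+1)\rceil+d+1$$
*examples on every grammar for a language of size $n$.*

The proof uses the halving argument familiar from dominating sets in tournaments.

**Lemma 1.** *Suppose $m\ge1$ proper subsets of a finite set $F$ form a non-clashing family with roots of size at most $d$. Then some $T\subseteq F$ with $|T|\le d\lceil\log m\rceil+1$ is contained in none of them.*

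*Proof.* Say that one set *beats* another if its root is not contained in the other. Of any two sets, at least one beats the other. So among $m'$ remaining sets, some set beats at least $(m'-1)/2$ others. Add its root to $T$ and discard the sets it beats. This at least halves $m'-1$. After $\lceil\log m\rceil$ rounds only one set remains. Add an element of $F$ outside that set. $\square$

*Proof of Theorem 3.* Call a set $F\subseteq[0,t)$ *confirmed at time $t$ with root $D$* if $D\subseteq F$, $|D|\le d$, and $V_{S,t}=F$ for all $S$ with $D\subseteq S\subseteq F$. This is decidable, and every member of $\mathcal L$ is confirmed at some time.

List the confirmed sets without repetition as $F_0,F_1,\ldots$, in the order of their first confirmation times $t_0\le t_1\le\cdots$. Fix a root $D_j$ for $F_j$ at time $t_j$. Then
$$i<j\ \text{ and }\ D_i\cup D_j\subseteq F_i\cap F_j\quad\Longrightarrow\quad F_i\subset F_j. \tag{1}$$
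Indeed, for $S=D_i\cup D_j$ we have $F_i=V_{S,t_i}\subseteq V_{S,t_j}=F_j$.

Fix $j$, and let $n=|F_j|$. Among the sets $F_i\subset F_j$ with $i<j$, consider those that are maximal under inclusion. They are pairwise incomparable, so by (1) they form a non-clashing family. In particular their roots are distinct, so there are at most $(n+1)^d$ of them. By Lemma 1 we can compute a set $T_j$, of at most the stated size, such that $D_j\subseteq T_j\subseteq F_j$ and $T_j$ lies in no $F_i\subset F_j$ with $i<j$.

By (1), the entire family $(T_j,F_j)$ is non-clashing. Use the sets $F_j$ as hypothesis space and the sets $T_j$ as good examples. (Repeat entries while waiting for the next one, so that the numbering and the teacher are total.) On input with content $S$, the learner searches for an entry with $T_j\subseteq S\subseteq F_j$ and outputs it. $\square$

We now show that this bound cannot be improved.

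**Theorem 4.** *There is a constant $\gamma>0$ such that, for every $d\ge1$, there is an indexable class $\mathcal L_d$ of finite languages with the following properties.*

(a) *$\mathcal L_d$ is finitely identified with an arbitrary teacher that gives at most $d$ good text examples per language.*

(b) *If $(\psi,G,M)$ finitely identifies $\mathcal L_d$ from good text examples and $G$ is recursive, then infinitely many $L\in\mathcal L_d$ have a $\psi$-grammar $i$ with $|G(i)|\ge\gamma d^2\log|L|$.*

(c) *For $d=1$, the bound in (b) can be replaced by $\log|L|-2\log\log|L|$.*

For $d=1$, Theorem 3 gives the nearly matching upper bound $\log|L|+3$.

The idea is to let teacher and learner commit themselves on a family of small languages, and only then to add a language containing them all. The next definition isolates the finite structure required.

**Definition 3.** A *$(d,k)$-trap* on a finite set $U$ is a non-clashing family $(D_a,L_a)_{a\in A}$, with $L_a\subseteq U$ and $1\le|D_a|\le d$, that has the following property. For every assignment of sets $T_a\subseteq U$ with $|T_a|\le k$, there is an $X\subseteq U$ with $|X|\le d$ such that
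$$(\forall T\subseteq U,\ |T|\le k)\,(\exists a,b\in A)\ [\,T\subseteq L_a\ \wedge\ T_a\subseteq L_b\ \wedge\ X\not\subseteq L_b\,]. \tag{2}$$

Note that (2) forces $X\neq\emptyset$.

**Lemma 2.** *For every $d$ there is an indexable class $\mathcal L_d$ of finite languages that satisfies Theorem 4(a) and the following. If $(\psi,G,M)$ is as in Theorem 4(b) and a $(d,k)$-trap on $n$ points exists, then some $W_i^\psi\in\mathcal L_d$ has $|W_i^\psi|\le n$ and $|G(i)|>k$.*

*Proof.* Being a $(d,k)$-trap is decidable. List effectively all combinations of a number $k$, a $(d,k)$-trap, and programs for $\psi$, $G$ and $M$, where $G$ may be partial. For the $c$-th combination, place a copy $U$ of the trap inside $\{\langle c,x\rangle\mid x\in N\}$ and proceed as follows.

> 1. For each $a\in A$, issue a grammar $e_a$ and let it enumerate $L_a$.
> 2. Wait until all the sets $T_a=G(M(L_a))$ are defined and are subsets of $U$ of size at most $k$.
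> 3. Find $X$ as in Definition 3. Issue a grammar for $U$. For each $a$ with $X\subseteq L_a$, let $e_a$ enumerate all of $U$.

Let $\mathcal L_d$ consist of the languages of all grammars issued.

We first verify (a). Given a nonempty $S\subseteq U$, the learner outputs $e_a$ if $D_a\subseteq S\subseteq L_a$. If there is no such $a$, it outputs a grammar for $U$. If $e_a$ is never enlarged, then $D_a$ is a set of good examples for $L_a$. If step 3 is reached, then $X$ is a set of good examples for $U$, since $X\subseteq S\subseteq L_a$ implies $W_{e_a}=U$.

Now consider the copy $U$ belonging to the given triple and trap. Suppose that $|G(i)|\le k$ whenever $W_i^\psi\in\mathcal L_d$ and $W_i^\psi\subseteq U$.

If step 2 never ended, every $L_a$ would belong to $\mathcal L_d$. Then $M(L_a)$ would be a grammar for $L_a$, and the condition in step 2 would hold. So step 3 is reached, and $U\in\mathcal L_d$.

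Let $T$ be the set of good examples for some $\psi$-grammar of $U$, and take $a,b$ from (2). Since $T\subseteq L_a\subseteq U$, the output $M(L_a)$ is a grammar for $U$. The good examples for this grammar are $T_a$. Since $T_a\subseteq L_b\subseteq U$, the output $M(L_b)$ is also a grammar for $U$. But $X\not\subseteq L_b$, so $L_b$ belongs to $\mathcal L_d$ and differs from $U$. This is a contradiction. $\square$

It remains to construct traps. For $d=1$ we use Erdős's random tournaments [7] and an observation of E. and G. Szekeres [18].

**Lemma 3.** *For all sufficiently large $r$, there is a $(1,r-1)$-trap on $n=r^22^r$ points.*

*Proof.* Choose a tournament on $n$ points at random. We want that, for each set of $r$ points and each pattern of wins and losses against them, some further point realizes the pattern. This fails with probability at most
$$(2n)^r(1-2^{-r})^{n-r}\le\exp\bigl(-(1-\ln2-o(1))r^2\bigr)<1.$$
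Fix a tournament with this property, which then holds for smaller sets as well. For each point $a$, let $D_a=\{a\}$, and let $L_a$ consist of $a$ and the points it beats. This family is non-clashing.

Let $k=r-1$, and let the sets $T_a$ be given. By averaging, some point $x$ lies in at most $k$ of them. Put $X=\{x\}$.

Given $T$ with $|T|\le k$, let $Y$ be the set of points that beat all of $T$. Then $|Y|>k$. Otherwise some $w$ beats all of $Y$, and some $z$ beats all of $T\cup\{w\}$; as $z\in Y$, the points $w$ and $z$ would beat each other. Hence some $a\in Y$ has $x\notin T_a$. Choose $b$ that beats all of $T_a$ and loses to $x$. Then $a$ and $b$ satisfy (2). $\square$

For larger $d$ we first build a component in which the size of a root grows in proportion to the number of examples to be accommodated. In the next two lemmas,
$$p\ge2,\qquad q\ge\max(p^5,q_0),\qquad\lambda=\tfrac12\ln q,$$
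where $p,q$ are integers and $q_0$ is a sufficiently large absolute constant.

Let $E$ be a set partitioned into *cells*. Each cell belongs to one of two *sides*, and each side has $q$ cells of each size $1,\ldots,p$. Thus $|E|=qp(p+1)<q^2$.

**Lemma 4.** *There are sets $F_Z\subseteq E$, one for each cell $Z$, such that*

(a) *the pairs $(Z,F_Z)$ form a non-clashing family;*

(b) *for each side, each $r\in\{1,\ldots,p\}$, each $T\subseteq E$ with $|T|\le r\lambda$, and each $x\in E\setminus T$, some cell $Z$ of size $r$ on that side has $T\subseteq F_Z$ and $x\notin F_Z$.*

*Proof.* Start with $F_Z=E$ for all $Z$. Independently for each unordered pair of distinct cells $Z,Z'$, choose a uniformly random element of $Z\cup Z'$. If it lies in $Z'$, delete it from $F_Z$. Otherwise delete it from $F_{Z'}$. This ensures (a).

Fix a side and $r,T,x$ as in (b). At least $q-p\lambda-1\ge q/2$ cells of size $r$ on that side are disjoint from $T\cup\{x\}$. Let $Z$ be one of them.

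If $Z'$ is the cell containing $x$, the element chosen for $\{Z,Z'\}$ is $x$ with probability at least $1/(2p)$. For any other cell $Z'\ne Z$, with $t=|Z'\cap T|$, the chosen element lies outside $T$ with probability
$$1-\frac{t}{r+|Z'|}\ \ge\ \frac r{r+t}\ \ge\ e^{-t/r}.$$
So $Z$ is as required with probability at least $e^{-\lambda}/(2p)=1/(2p\sqrt q)$.

For different such cells $Z$, these events depend on disjoint sets of random choices. Hence all of them fail with probability at most
$$\exp\bigl(-\sqrt q/(4p)\bigr)\le\exp\bigl(-p\,q^{1/10}/4\bigr).$$
There are at most $2p\,q^{2p\lambda+2}=\exp(O(p\ln^2q))$ choices of the side and of $r,T,x$. A union bound proves (b) for large $q_0$. $\square$

**Lemma 5.** *For $k=\lfloor p^2(\ln q)/40\rfloor$, there is a $(2p,k)$-trap on at most $q^2$ points.*

*Proof.* For each two-element subset $\{i,j\}$ of $\{1,\ldots,p\}$, take a disjoint copy $E_{ij}=E_{ji}$ of the structure in Lemma 4. Assign one of its sides to $i$ and the other to $j$. Let $U$ be the union of the copies, so that $|U|\le qp^4\le q^2$. The *bucket* of $i$ is $U_i=\bigcup_{j\ne i}E_{ij}$.

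An index $a\in A$ consists of a number $i$ and, for each $j\ne i$, a cell $Z_j$ on the side of $i$ in $E_{ij}$, subject to $\sum_j|Z_j|\le2p$. Put
$$D_a=\bigcup_{j\ne i}Z_j,\qquad L_a=(U\setminus U_i)\cup\bigcup_{j\ne i}F_{Z_j}.$$
Then $|A|\le(pq)^p\le q^{6p/5}$.

Any two distinct indices select different cells in some common copy. This is clear if they have the same number $i$. If their numbers are $i\ne i'$, they select cells on opposite sides of $E_{ii'}$. By Lemma 4(a), the family is non-clashing.

Call $i$ *light* for $T\subseteq U$ if $|T\cap U_i|\le p\lambda$. Every point lies in exactly two buckets, and $5k\le p^2\lambda/4$. So if $|T|\le5k$, at least $p/2$ numbers are light for $T$.

*Claim 1.* If $i$ is light for $T$ and $x\in U_i\setminus T$, then some $L_b$ contains $T$ and omits $x$.

For $j\neq i$, let $r_j=\max(1,\lceil|T\cap E_{ij}|/\lambda\rceil)$. Then $r_j\le p$ and $\sum_jr_j\le2p$. In each $E_{ij}$, apply Lemma 4(b) to the side of $i$, the size $r_j$ and the set $T\cap E_{ij}$. As the omitted point, use $x$ in the copy that contains it, and any point outside $T$ in the other copies. Such points exist because $|E|>p\lambda$. The cells obtained form the required index $b$. This proves Claim 1.

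In particular, every subset of $U$ of size at most $5k$ lies in some $L_b$.

Now let sets $T_a$ of size at most $k$ be given. Say that $X$ *catches* $a$ if some $b$ has $T_a\subseteq L_b$ and $X\not\subseteq L_b$.

*Claim 2.* There are sets $X_1,\ldots,X_5\subseteq U$, each of size at most $p$, such that every $a\in A$ is caught by one of them.

Choose $x_i\in U_i$ uniformly and independently, and let $X=\{x_1,\ldots,x_p\}$. By Claim 1, $X$ fails to catch $a$ only if $x_i\in T_a$ for every $i$ that is light for $T_a$. Since $k\le\sqrt q$ and $|U_i|\ge q$, this has probability at most $q^{-p/4}$. For five independent choices of $X$, the expected number of uncaught indices is at most $q^{6p/5}q^{-5p/4}<1$. This proves Claim 2.

Suppose none of the sets $X_l$ satisfies (2). Then for each $l$ there is a set $T^l$ of size at most $k$ that lies in no $L_a$ with $a$ caught by $X_l$. The union of the five sets $T^l$ has size at most $5k$, so it lies in some $L_a$. This $a$ is caught by no $X_l$, contrary to Claim 2. $\square$

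*Proof of Theorem 4.* Take $\mathcal L_d$ from Lemma 2, and let $(\psi,G,M)$ be as in (b).

A $(1,k)$-trap is also a $(d,k)$-trap. So for every large $r$, Lemmas 2 and 3 give $L=W_i^\psi\in\mathcal L_d$ with $|L|\le r^22^r$ and $|G(i)|\ge r$. Either $r\ge\log|L|$, or
$$\log|L|\le r+2\log r\le r+2\log\log|L|.$$
Since $|L|\ge|G(i)|\ge r$, infinitely many languages arise. This proves (c), and also (b) for $d\le3$.

For $d\ge4$, let $p=\lfloor d/2\rfloor\ge d/3$. For every large $q$, Lemmas 2 and 5 give $L=W_i^\psi\in\mathcal L_d$ with $|L|\le q^2$ and
$$|G(i)|>\frac{p^2\ln q}{40}\ge\frac{d^2\ln|L|}{720}.$$
Again $|L|\ge|G(i)|$ tends to infinity with $q$. $\square$

## 6 Results on good informant examples

It is shown in [10, Theorems 10 and 12] that $\mathit{TxtEx}\subseteq\mathit{CInfGFin}$ and $\mathit{TxtBc}\subseteq\mathit{CInfGEx}$. Those proofs discard an unsuitable hypothesis by turning it into $N$ or an initial segment of $N$ that lies outside the target class. A class in $\mathit{InfBc}$ may contain all of these languages. We therefore construct a hypothesis space in which every hypothesis can be taught.

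**Theorem 5.** *Every class in $\mathit{InfBc}$ is contained in a class in $\mathit{PInfGFin}$.*

*Proof.* In this proof $\sigma,\eta,\rho$ are binary strings, and sets are identified with their characteristic sequences. We write $\preceq$ for "is a prefix of" and $\prec$ for "is a proper prefix of". The prefix of length $x$ of a set $A$ is $A[x]$.

Suppose $M$ witnesses $\mathcal L\in\mathit{InfBc}$ using $\varphi$. Regard $\sigma$ as the initial part of an informant in increasing order. Let $V_\sigma$ agree with $\sigma$ below $|\sigma|$ and with $W_{M(\sigma)}$ elsewhere, reading $W_{M(\sigma)}$ as empty if $M(\sigma)$ is undefined. Let $V_{\sigma,t}$ be the part of $V_\sigma$ below $t$ enumerated within $t$ steps. For $L\in\mathcal L$, we have $V_\sigma=L$ for almost all $\sigma\prec L$.

We will construct uniformly r.e. sets $H^\infty_\sigma$ with these properties:

(A) $\sigma\prec H^\infty_\sigma$.

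(B) If $\sigma\preceq\eta\prec H^\infty_\sigma$, then $H^\infty_\eta=H^\infty_\sigma$.

(C) Every $L\in\mathcal L$ equals some $H^\infty_\sigma$.

This suffices. The good examples for $H^\infty_\sigma$ are the numbers below $|\sigma|$, labelled by $\sigma$. The learner finds the longest string $\eta$ that its input specifies completely, and outputs the grammar for $H^\infty_\eta$. By (A) and (B), it identifies the class of all the sets $H^\infty_\sigma$.

*Marks and moves.* The construction *marks* strings and never removes a mark. At any moment, let $H_\sigma$ be the sequence that starts with $\sigma$ and then continues with 1 at each marked string it reaches and with 0 at each unmarked one. Through stage $t$, only strings of length less than $t$ will be marked. So at every moment $H_\sigma$ is a computable finite set.

Let $F$ be finite with $\sigma\prec F$. To *move $\sigma$ to $F$* is to mark all $\eta\succeq\sigma$ with $\eta1\prec F$. The move is *permitted at stage $t$* if $F\subseteq[0,t)$ and, for every $\eta$ with $\sigma\preceq\eta\prec F$,
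$$H_\eta=F\quad\text{or}\quad H_\eta\subseteq F\subseteq V_{\eta,t}. \tag{3}$$
For $|\eta|\ge t$ the first alternative holds automatically, so permission is decidable. By (3), no $\eta\succeq\sigma$ with $\eta0\prec F$ is marked. Thus after a permitted move, $H_\eta=F$ whenever $\sigma\preceq\eta\prec F$.

Call the strings that end in 1 *workers*. A worker may be *dismissed*, and it then never acts again. Initially nothing is marked and no worker is dismissed.

> *Stage $t$.* Go through the workers $\sigma$ of length at most $t$ in length-lexicographic order. If $\sigma$ is not dismissed and $V_{\sigma,t}\not\subseteq H_\sigma$, let $x=\min(V_{\sigma,t}\setminus H_\sigma)$ and do the following.
>
> 1. If $\sigma$ has not yet *announced* the pair $(H_\sigma,x)$, it announces that pair and dismisses all workers $\rho\succeq H_\sigma[x]1$ of length at most $t$.
> 2. If a move of $\sigma$ to some $F\ni x$ is permitted, $\sigma$ makes one such move and dismisses all workers $\rho$ with $\sigma\prec\rho\prec F$.

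Since $x\ge|\sigma|$, a worker dismisses only proper extensions of itself.

Whenever a string $\eta$ is marked, the worker $\eta1$ is dismissed. So an undismissed worker $\sigma$ is not a prefix of $H_\eta$ for any $\eta\prec\sigma$. It follows that a move of $\sigma$ to $F$ changes $H_\eta$ only if $\sigma\preceq\eta\prec F$. By (3), each $H_\eta$ therefore only grows, and it always stays inside $V_\eta$.

Let $H^\infty_\eta$ be the union of the successive values of $H_\eta$. These sets are uniformly r.e. They are also the sequences determined by the final set of marks, which gives (A) and (B).

It remains to prove (C). If $L\in\mathcal L$ is finite and $\sigma\prec L$ is long enough, then $L\subseteq H^\infty_\sigma\subseteq V_\sigma=L$. So let $L\in\mathcal L$ be infinite, and suppose that $H^\infty_\sigma\ne L$ for all $\sigma$. Call the workers that are prefixes of $L$ the *$L$-workers*. There are infinitely many of them, and only $L$-workers can dismiss $L$-workers.

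*Claim 1.* If $\sigma$ moves infinitely often, then $H^\infty_\sigma=V_\sigma$.

Once $y$ has appeared in $V_\sigma$, every move of $\sigma$ made while $y\notin H_\sigma$ adds a number $x\le y$ to $H_\sigma$. So $y$ is eventually added.

*Claim 2.* Each $L$-worker $\sigma$ dismisses only finitely many $L$-workers.

We may assume that $\sigma$ is never dismissed. Then $H_\sigma$ changes only through moves of $\sigma$.

Suppose $\sigma$ moves finitely often. Then $H_\sigma$ stabilizes, and at most one $x\notin H_\sigma$ satisfies $H_\sigma[x]1\prec L$. So at most one further announcement affects $L$-workers.

Suppose $\sigma$ moves infinitely often. Then $V_\sigma=H^\infty_\sigma\ne L$. Let $y$ be the least number on which $V_\sigma$ and $L$ differ. Eventually $H_\sigma$ agrees with $V_\sigma$ on $[0,y]$. From then on $x>y$, and every set to which $\sigma$ moves also agrees with $V_\sigma$ on $[0,y]$. So $\sigma$ dismisses no further $L$-worker of length greater than $y$. This proves Claim 2.

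*Claim 3.* There are arbitrarily long $L$-workers that are never dismissed.

Given $n$, take a moment by which the $L$-workers of length less than $n$ have dismissed all the $L$-workers they will ever dismiss. The shortest $L$-worker of length at least $n$ that is undismissed at that moment has no prefix left that can dismiss it. This proves Claim 3.

Choose an $L$-worker $\sigma$ that is never dismissed and is so long that $V_\eta=L$ whenever $\sigma\preceq\eta\prec L$. By Claim 1, it moves only finitely often. So $H=H^\infty_\sigma$ is a finite subset of $L$. Let $x=\min(L\setminus H)$. At some stage $t>x$, the worker $\sigma$ announces $(H,x)$, and it never moves afterwards. Put $F=L\cap[0,t)$.

After this announcement, every worker $\rho$ with $\sigma\prec\rho\prec F$ is dismissed. Indeed, such a worker has length at most $t$. If $|\rho|>x$, the announcement dismisses it. If $|\rho|\le x$, then $\rho\prec H$, so $\rho=\eta1$ for a marked string $\eta$.

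Consequently, for $\sigma\preceq\eta\prec F$, the set $H_\eta$ never changes again. A change would require a move by a worker $\rho\preceq\eta$. Those that properly extend $\sigma$ are dismissed, $\sigma$ itself does not move, and such a move by a proper prefix of $\sigma$ would dismiss $\sigma$.

Among these strings $\eta$, those of length at least $t$ have $H_\eta=F$. The finitely many shorter ones are prefixes of $L$, and satisfy
$$H_\eta\subseteq V_\eta\cap[0,t)=F\subseteq V_\eta.$$
Hence at every sufficiently late stage $s$, the move of $\sigma$ to $F$ is permitted, and $\min(V_{\sigma,s}\setminus H_\sigma)=x\in F$. So $\sigma$ moves again, a contradiction. This proves (C). $\square$

**Corollary 2.** $\mathit{CInfGFin}^{\rm arb}=\mathit{CInfGFin}=\mathit{InfBc}\subset\mathit{CInfGEx}$.

*Proof.* Every informant eventually contains the good examples, however they were chosen. So $\mathit{CInfGFin}\subseteq\mathit{CInfGFin}^{\rm arb}\subseteq\mathit{InfBc}$. Theorem 5 gives $\mathit{InfBc}\subseteq\mathit{CInfGFin}$. Finally, $\mathit{CInfGFin}\subset\mathit{CInfGEx}$ is [10, Corollary 4(b)]. $\square$

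## 7 Concluding Remarks

We compared recursive with arbitrary teachers while keeping learners and hypothesis spaces computable. For class comprising finite identification, good examples can be computed whenever they exist, after a suitable change of learner and hypothesis space. For limit identification from text examples this fails. For finite identification of classes of finite languages, the change turns $d$ text examples into $\Theta(d^2\log n)$ in the worst case.

The lower bound rests on a particular feature of the model of [10]. The teacher must supply good examples for every grammar of the target, including the grammars that the learner produces. Lemma 2 uses this when it passes from $T$ to $T_a$. Theorem 4 accordingly bounds the number of examples for some grammar of a language, and makes no claim about its most favourable grammar.

Two quantitative questions remain. We do not know whether the bound of Theorem 3 holds for the finite members of a class that also contains infinite languages. We have also not determined how many additional informant examples a recursive teacher needs.
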